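\documentclass[a4paper, 12pt]{article}
\usepackage{amssymb,amsmath}
\begin{document}

\title{Learning Read-Once Functions in Larger Bases\\by Counting Ones on Subcubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A sum query returns the number of ones of an unknown Boolean function on a subcube. Voronenko proved that $O(n^2)$ such queries identify a read-once function in the basis $\{\land,\vee,\neg\}$ and asked for the complexity when $\oplus$ is added. We show that it is $\Theta(n\log n)$. We also show that in every finite basis $O(n^{2-\varepsilon})$ queries suffice, where $\varepsilon>0$ depends on the basis.
\end{abstract}

In exact learning, an algorithm has to name an unknown member of a known class of functions after a series of queries, each chosen in view of the earlier answers. A deterministic algorithm of this kind is a {\it conditional diagnostic test}. Its {\it length} is the number of queries in the worst case; computation between queries is free.

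A Boolean function is {\it read-once in a basis $B$} if it has a formula over $B$, with constants allowed, that repeats no variable. We use the bases
$$
B_0=\{\land,\vee,\neg\},\qquad B_2=\{\land,\vee,\oplus,\neg\}
$$
and, for $l\ge3$, the basis $B_l$ of all functions of at most $l$ variables. Every finite basis lies in some $B_l$. Let $R_l(n)$ be the set of functions of $x_1,\dots,x_n$ that are read-once in $B_l$, inessential variables being permitted. Throughout, $l\ge2$ is fixed, and implied constants may depend on it. Counting formulas gives $\log|R_l(n)|=O(n\log n)$.

Values at points are enough to learn monotone read-once functions efficiently \cite{AHK}. Already in $B_0$, however, all $2^n$ points are needed to tell the constant $0$ from the conjunctions of $n$ literals. Voronenko \cite{V09} therefore introduced queries about subcubes. The most informative of them, the {\it sum query} $\Sigma$, returns the number of ones of the function on a chosen subcube. In his notation, $L_\Sigma[Diag,B](n)$ is the least length of a test with sum queries for the read-once functions of $n$ variables in $B$. If all $n$ variables are promised to be essential, the corresponding quantity is $L_\Sigma[Ess,B](n)$. The second quantity is at most the first, and neither decreases when the basis is enlarged.

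Theorem~3 of \cite{V09} states that $L_\Sigma[Diag,B_0](n)=O(n^2)$. Finding accurate bounds for $L_\Sigma[Diag,B_2](n)$ is the second open problem of that paper. The proof for $B_0$ rests on the fact that the number of ones is odd exactly when all variables are essential. In $B_0$ a sum query thus reveals the number of essential variables of a subfunction, and Chistikov's algorithm for relevance queries \cite{CREL} gives the bound $O(n\log^2n)$. This approach is specific to $B_0$.

{\bf Example 1.} The function $x_1\oplus g(x_2,\dots,x_n)$ equals $1$ on exactly half of every subcube in which $x_1$ is free. Such a query says nothing about $g$.

In fact, if only the parity of the answer is available, then the problem $Ess$ is exponential in every proper extension of the class of read-once functions in $B_0$ by new gates \cite{VC}. For $B_l$, the best published bound known to us is $O(n^{l+2})$, which is $O(n^4)$ for $B_2$. It was obtained in \cite{CV,CCHK} from the algorithm of \cite{BHH}, and it uses only point values and tests for constancy on a subcube. We prove the following.

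{\bf Theorem 1.} $$L_\Sigma[Ess,B_2](n)\ge\tfrac13\,n\log_3n-O(n).$$

{\bf Theorem 2.} $$L_\Sigma[Diag,B_2](n)=O(n\log n).$$

{\bf Theorem 3.} $$L_\Sigma[Diag,B_l](n)=O(n^{2-\eta}\log n),\qquad \eta=3^{1-l}.$$

Thus both problems have complexity $\Theta(n\log n)$ in $B_2$, and the quadratic bound of \cite{V09} is replaced by a subquadratic one in every finite basis. Theorem~1 does not follow by counting functions, since one answer may contain about $n$ bits.

Let $\tilde f$ be the multilinear real polynomial that agrees with $f$ on $\{0,1\}^n$, and put $E=\{0,\frac12,1\}$. We identify a subcube with the point $q\in E^n$ that has $\frac12$ in its free coordinates. The average of $f$ on the subcube is $\tilde f(q)$, so we regard this number as the answer to the query. If $f=\gamma(f_1,\dots,f_r)$ and the $f_i$ have disjoint sets of variables, then $\tilde f=\tilde\gamma(\tilde f_1,\dots,\tilde f_r)$. The {\it associative} gates $\land,\vee,\oplus$ with $m$ inputs have the polynomials
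\begin{equation}\label{gate}
c+\kappa^{m-1}(u_1-c)\cdots(u_m-c),\qquad (c,\kappa)=(0,1),\ (1,-1),\ (\tfrac12,-2),
\end{equation}
respectively. We call $c$ the {\it centre} of the gate.

Say that a random query $q$ {\it checks} a function $h\in R_l(k)$ {\it with probability} $\rho$ if
$$
\Pr[\tilde g(q)\ne\tilde h(q)]\ge\rho\quad\text{for every } g\in R_l(k)\setminus\{h\}.
$$
Both upper bounds use the following reduction. It is a fractional version of the halving arguments that relate learning to certificates \cite{MOSH,HEG,HPRW}; for read-once functions see also \cite{CDIAG}.

{\bf Lemma 1.} {\it Let $0<\rho\le1$. If every $h\in R_l(k)$, $k\le n$, is checked with probability $\rho$ by some random query, then $L_\Sigma[Diag,B_l](n)=O(\rho^{-1}n\log n)$.}

{\bf Proof.} Let $M$ be the set of functions consistent with the answers so far, $|M|\ge2$. It suffices to find a query for which no answer is shared by more than $(1-\rho/3)|M|$ functions. Suppose instead that every query has such an answer, and call it {\it usual}.

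We show by induction on the dimension that, on every subcube $Q$, more than $2/3$ of the functions in $M$ have the same restriction. For points this is clear. Otherwise, apply the hypothesis to two opposite facets of $Q$. It follows that more than $1/3$ of the functions have the same restriction $h$ to $Q$. This $h$ is read-once in $B_l$, and it gives the usual answer to every query inside $Q$, because $1/3\ge\rho/3$. Let $\beta$ be the fraction of $M$ that differs from $h$ on $Q$. Averaging the fraction of unusual answers over a random query that checks $h$ gives $\rho\beta<\rho/3$. Hence $\beta<1/3$, which completes the induction.

For the whole cube the assertion means that $|M|=1$, a contradiction.\hfill$\Box$

{\bf Lemma 2.} {\it Let $P$ and $D$ be multilinear polynomials in $k$ variables, $P\not\equiv0$. Then $P$ is nonzero at some points of $E^k$, and if $D$ vanishes at all such points, then $D\equiv0$.}

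{\bf Proof.} A polynomial of degree at most $2$ in each variable that vanishes on $E^k$ is zero. Apply this to $P$ and to $PD$.\hfill$\Box$

We also need the classical decomposition theorem. Let $h$ depend on all variables of a set $X$. A nonempty set $Y\subseteq X$ is {\it bound} if $h=\psi(\chi(Y),X\setminus Y)$ for some Boolean functions $\psi,\chi$. A function of at least three variables is {\it prime} if its only bound sets are $X$ and the singletons. A {\it canonical tree} is a read-once formula with literals at the leaves, in which each gate is either prime or associative with at least two inputs, and no two adjacent associative gates are of the same kind. Write $X_w$ for the set of variables in the subtree of a node $w$. Every nonconstant read-once function in $B_l$ has a canonical tree whose prime gates have at most $l$ inputs.

{\bf Statement} (Ashenhurst \cite{ASH}, Kuznetsov \cite{KUZ}). {\it The bound sets of a function given by a canonical tree are exactly the sets $X_w$ and the unions of the sets $X_w$ over some of the children $w$ of one associative node.}

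In particular, a bound set that meets two children of a node contains each child that it meets. If the node is prime, the set contains all its children.

Fix a canonical tree of $h$, and put $H=\tilde h$ and $K=(l+1)^3$. For a connected set $\omega$ of nodes, its {\it top} is the node nearest to the root, and its {\it ends} are the nodes with no child in $\omega$. We call $\omega$ a {\it window} if it has at most $K$ nodes, is not a single gate, and each node $v\in\omega$ other than an end satisfies one of two conditions:
\begin{itemize}
\item all children of $v$ are in $\omega$;
\item $v$ is associative and has at least two children in $\omega$, and either $v$ is the top or one of these children is an end.
\end{itemize}
A window is itself a canonical tree of a function $h_\omega$ whose variables are its ends. A {\it transversal} of $\omega$ is a set consisting of one variable from $X_w$ for each end $w$.

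{\bf Claim 1.} {\it Take a node $u$ and between $1$ and $l+1$ of its proper descendants, with disjoint subtrees and each at most $l$ levels below $u$. Some window with top $u$ has these descendants among its ends.}

{\bf Proof.} Take the paths from $u$ to the descendants. At each nonterminal node of these paths, add all remaining children if the node is prime, and one remaining child, if there is any, if it is associative. The added nodes are ends. The total number of nodes is at most $l^2(l+1)+l+1\le K$.\hfill$\Box$

{\bf Claim 2.} {\it Let $U$ be a transversal of a window $\omega$. Suppose that, after real values are substituted for $X\setminus U$, the polynomial $H$ depends on all variables of $U$. Then it equals $\tilde h_\omega$ up to invertible affine changes of the individual variables and of the output.}

{\bf Proof.} Each end computes an affine function of its variable, and the gates above the top apply an affine map. By (\ref{gate}), the children omitted at an associative node multiply the product at that node by a constant. All these slopes and constants are nonzero, since every variable of $U$ matters. The constant can be absorbed into the factor $u_i-c$ of a child that is an end or, at the top, into the output.\hfill$\Box$

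An {\it $l$-polynomial} is a polynomial given by a read-once formula whose gates are multilinear real polynomials of at most $l$ arguments. This class contains $\tilde g$ for all $g\in R_l(n)$ and is closed under substitution of real constants. Say that polynomials $G$ and $H$ {\it match on $U\subseteq X$} if some real assignment to $X\setminus U$ turns them into one and the same polynomial, which depends on all variables of $U$.

The next lemma is modelled on Voronenko's hypercube method \cite{V07}, and the colouring in its proof comes from Chistikov \cite{CCHK}. Unlike those results, it permits real assignments and uses only sets of variables that are local in the tree.

{\bf Lemma 3.} {\it Let $G$ be an $l$-polynomial in the variables $X$. If every window has a transversal on which $G$ and $H$ match, then $G=H$.}

{\bf Proof.} Write $G\sim H$ if $G=\alpha H+\beta$ with $\alpha\ne0$. We weaken the hypothesis by replacing equality with $\sim$ in the definition of matching, and prove $G\sim H$ by induction on $|X|$. One exact match then gives $\alpha=1$ and $\beta=0$.

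Every leaf is a window, so $G$ depends on all of $X$. This settles the case $|X|=1$. Otherwise $G=\Gamma(G_1,\dots,G_r)$, where $2\le r\le l$, the polynomial $\Gamma$ is multilinear, and the $G_i$ are nonconstant $l$-polynomials whose sets of variables $Y_1,\dots,Y_r$ partition $X$. Call these sets {\it colours}.

Given a window $\omega$, take a transversal on which $G$ and $H$ match, and colour each end by its variable. {\it Each colour present is then a bound set of $h_\omega$.} Indeed, $G$ has the form $AB+C$, where $A$ involves only variables of this colour and $B,C$ only the other variables. By Claim~2, $\tilde h_\omega$ has the same form. So the nonconstant subfunctions of $h_\omega$ obtained by fixing the other colours are affine functions of one another. Being Boolean, they coincide up to negation.

Call a node $w$ {\it mixed} if $X_w$ has more than one colour. We claim that mixed nodes have depth at most $l-2$, the root having depth $0$. If not, take a deepest mixed node $w_1$ and its successive ancestors $w_2,\dots,w_l$. The node $w_1$ has monochromatic children $a_0,a_1$ of different colours. Construct a window with top $w_l$ and ends including $a_0,a_1$ as in Claim~1. In it, each $w_i$ with $i\ge2$ has a child $a_i$ that is an end. Two of the $l+1$ ends $a_0,\dots,a_l$ have the same colour, say $a_i$ and $a_k$ with $i<k$; here $k\ge2$. This colour meets two children of $w_k$, so by the Statement it contains all ends below $w_{k-1}$. These include $a_0$ and $a_1$, a contradiction. Thus the maximal monochromatic nodes have depth at most $l-1$.

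Next we show that each colour $Y$ is a bound set of $h$. Suppose not, and let $u$ be the lowest node with $Y\subseteq X_u$. Then $u$ is mixed, and either $u$ is prime or $Y$ meets a mixed child of $u$. We can therefore choose maximal monochromatic nodes $a,a',a''$ below $u$ as follows. The nodes $a,a'$ have colour $Y$ and lie in the subtrees of different children of $u$. The node $a''$ has another colour, and it lies in the same such subtree as $a$ if $u$ is associative. In a window with top $u$ and these three ends, every bound set containing $a$ and $a'$ contains $a''$. This is again a contradiction.

Hence $h=\gamma(h_1,\dots,h_r)$, where $h_i$ has the variables $Y_i$. A canonical tree of $h_i$ is the subtree of a node of $h$, possibly with some children of its associative root removed. Its windows are windows of $h$, with the same transversals. On such a transversal the restricted $G$ and $H$ are invertible affine functions of the restricted $G_i$ and $\tilde h_i$. By induction, $G_i\sim\tilde h_i$. After changing $\Gamma$ we may assume that $G_i=\tilde h_i$.

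Finally, take a window with top at the root that has a maximal monochromatic node of every colour among its ends. Under the matching assignment, the $\tilde h_i$ become nonconstant multilinear polynomials in disjoint sets of variables. They take all real values independently, so $\Gamma\sim\tilde\gamma$ and $G\sim H$.\hfill$\Box$

A constant function is checked with probability $1$ by the query about the whole cube. To check a nonconstant $h$ with the set $X$ of essential variables, we leave all other variables free, as in \cite{CV}, and choose a point $q\in E^X$. The answer for a function $g$ is then $G(q)$, where $G$ is obtained from $\tilde g$ by substituting $\frac12$ outside $X$.

{\bf Claim 3.} {\it If $g\in R_l(n)$ and $g\ne h$, then there is a window such that $G$ and $H$ match on none of its transversals.}

{\bf Proof.} Otherwise $G=H$ by Lemma~3. For each Boolean assignment $x$ to $X$, the average of $g$ over the other variables then equals $h(x)\in\{0,1\}$. This forces $g=h$.\hfill$\Box$

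{\bf Proof of Theorem 1.} We adapt the adversary for the hidden permutation problem of Afshani et al.\ \cite{AFS}. Let
$$
\Phi(a,b,d;z)=a\oplus(b\land\overline d\land z),\qquad \tilde\Phi=a+(1-2a)\,b\,(1-d)\,z.
$$
For each $\alpha\in E$ we have $\tilde\Phi(\alpha,\alpha,\alpha;z)=\alpha$, whatever $z$ is. The adversary builds, one triple of variables per stage, a function
$$
\Phi(a_1,b_1,d_1;\Phi(a_2,b_2,d_2;\dots)).
$$

Suppose that $m\ge4$ variables are unused when stage $i$ begins, and let $V$ be the set of these variables. On receiving a query $q$, the adversary replaces $V$ by a largest subset on which $q$ has a constant value $\alpha$. It answers with the value of the first $i-1$ copies of $\tilde\Phi$ at $q$, with $\alpha$ as the innermost argument. Each query keeps at least a third of $V$. After $\lfloor\log_3(m/3)\rfloor$ queries, three variables of $V$ are named $a_i,b_i,d_i$, and the stage ends. All answers given in this stage are correct for every continuation of the formula.

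The process stops with one, two or three unused variables. Their sum modulo $2$ and its negation give two different continuations. Both resulting functions depend on all $n$ variables and agree with all the answers. The length of the test therefore exceeds
$$
\sum_{\substack{m=n,\,n-3,\,\dots\\ m\ge4}}\lfloor\log_3(m/3)\rfloor=\tfrac13\,n\log_3n-O(n).\eqno\Box
$$

{\bf Proof of Theorem 2.} By Lemma~1, it suffices to check every nonconstant $h\in R_2(n)$ with probability bounded below by a positive constant. By Claim~3, it is enough to construct a random point $q\in E^X$ such that $\Pr[G(q)\ne H(q)]$ is bounded below whenever $G$ and $H$ fail to match on some set $U$ with $|U|\le K$. Here $K=27$.

Write $h$ as a read-once formula with two-input gates $\land,\vee,\oplus$. Negations can be moved to the leaves and removed by complementing variables. Call $\land$ and $\vee$ {\it monotone}. At a point of $E^X$, every node has a dyadic rational value in $[0,1]$. Call a value {\it fine} if its reduced denominator is at least $4$. We will use the following rule.

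\medskip
$(*)$ {\it If one input of a gate is fine and the other differs from the centre, then the output is fine.}
\medskip

Indeed, let the output be $c+\kappa(u-c)(v-c)$ with $u$ fine. The denominator of $u-c$ is at least $4$. The number $\kappa(v-c)$ is a nonzero dyadic rational in $[-1,1]$, so its reduced numerator is odd. Their product has denominator at least $4$, and adding $c$ preserves this.

{\it The random query.} Put $s=3K$. The {\it weight} of a subtree is its number of monotone gates. The maximal subtrees of weight less than $2s$ are the {\it blocks}; they partition the leaves. A block is {\it heavy} if its weight is at least $s$, and {\it light} otherwise.

Put two leaves of a block in one {\it group} if all gates on the path between them are $\oplus$. A block of weight $t$ has at most $2t+1<4s$ groups. Choose a {\it leader} in each group. An assignment to a block is {\it admissible} if the leaders take values in $E$, the other leaves take values in $\{0,1\}$, and the output of the block
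\begin{itemize}
\item is fine, if the block is heavy;
\item differs from the centre of the parent gate, if the block is light and has a parent.
\end{itemize}
We shall see that admissible assignments exist. The query $q$ consists of independent uniformly random admissible assignments to all blocks.

Every gate above the blocks has a child of weight at least $s$. By $(*)$ and induction, every such gate has a fine output, and neither of its inputs equals its centre. Consequently, when the other blocks are assigned admissibly, $H$ is a nonconstant affine function of the output of any one block.

{\it One block.} Let $|U|\le K$. In a given block, fix arbitrary Boolean values for the nonleaders outside $U$. We claim that some leaders outside $U$, possibly none, can be fixed at $\frac12$ so that:
\begin{itemize}
\item[(a)] the output of the block still depends on all its variables from $U$;
\item[(b)] a multilinear polynomial in the unfixed variables of the block that vanishes on all admissible completions is zero.
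\end{itemize}
Property (b), applied to the constant $1$, shows that admissible assignments exist.

In a light block fix nothing more; (a) is clear. For each Boolean assignment to the nonleaders in $U$, apply Lemma~2 to the leaders. As $P$ take the output minus the centre of the parent, or $1$ if there is no parent. Multilinearity in the nonleaders then gives (b).

Now let the block be heavy. Delete its nonleaders one by one, each together with its parent $\oplus$, and call the resulting formula $\varphi$. The block computes $\varphi$ applied to the parities of the groups. Mark the leaders whose groups meet $U$; there are at most $K$ of them.

There are two unmarked leaves $y,z$ of $\varphi$ whose parents and whose lowest common ancestor are all monotone. To find them, consider the monotone gates with no monotone gate below them. In $\varphi$ both children of such a gate are leaves. If there are more than $K$ such gates, one of them has two unmarked children. Otherwise all monotone gates lie on at most $K$ paths from the root, and at most $K-1$ of them have monotone gates in both child subtrees. So at least $2K+1$ monotone gates have a leaf as a child, and at least $K+1$ have an unmarked one. Two of the latter lie on one path, and their unmarked children are as required.

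Fix $y=z=\frac12$. The only nodes of $\varphi$ that become constant are $y$, $z$ and their common parent, if they have one. The value $\frac12$ is not the centre of a monotone gate, and a common parent has the value $\frac14$ or $\frac34$. Thus $\tilde\varphi$ still depends on all its other leaves, which proves (a).

For (b), let $u,v$ be the inputs of the lowest common ancestor that contain $y,z$, respectively, and put $P=\partial_y\partial_z\tilde\varphi$. By (\ref{gate}), up to a nonzero constant,
$$
P=\partial_yu\cdot\partial_zv\cdot\prod_w(e_w-c_w).
$$
Here $w$ runs over the gates of $\varphi$ above that ancestor, $c_w$ is the centre of $w$, and $e_w$ is its input that does not contain $y$. So $P$ is a nonzero multilinear polynomial in the other leaders. Give them values in $E$ with $P\ne0$. Each of $u,v$ is then the average of two different numbers in $[0,1]$, so it has denominator at least $2$. Since the ancestor is monotone, its output is fine. By $(*)$, the output of $\varphi$ is fine too. A Boolean assignment to the nonleaders merely replaces some arguments $t$ of $\tilde\varphi$ by $1-t$. Hence Lemma~2, applied for each such assignment, gives (b) as before.

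{\it All blocks.} Suppose that $G$ and $H$ do not match on $U$. Let $W$ consist of $U$ and the leaders of the blocks that meet $U$, so that $|W|\le K(4s+1)$. Condition on the values of $q$ outside $W$. Then $q$ is uniform on at most $3^{|W|}$ admissible completions, and these form a product over the blocks.

Assume that $G=H$ on all these completions. Fix leaders at $\frac12$ as above in each block that meets $U$. Applying (b) to one block after another, we find that $G$ and $H$ have become the same polynomial. It depends on all variables of $U$, by (a) and because $H$ is a nonconstant affine function of the output of each block when the other blocks are admissible. Substituting generic real values for its variables outside $U$ gives a match on $U$, a contradiction. Therefore
$$
\Pr[G(q)\ne H(q)]\ge3^{-K(4s+1)}.\eqno\Box
$$

{\bf Proof of Theorem 3.} By Lemma~1, it suffices to check a nonconstant $h\in R_l(n)$ with probability $\Omega(n^{\eta-1})$.

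{\it The random query.} In the canonical tree of $h$, let each gate $v$ independently choose one child as its {\it heir}, the child $w$ being chosen with probability $p_w=|X_w|/|X_v|$. The {\it handle} of a node is the variable reached from it by following heirs.

We process the gates from the leaves to the root and maintain the following property. Once a node is processed, all its variables except the handle have values in $E$, and the node computes a nonconstant affine function of the handle. Values are assigned in {\it steps} of three kinds.
\begin{itemize}
\item At a prime gate, the derivative of its polynomial with respect to the heir is a nonzero multilinear polynomial in the handles of the other children. In one step these handles receive values in $E$, uniformly among the assignments for which the derivative is nonzero.
\item At an associative gate, there is a separate step for each child other than the heir. Its handle receives a value in $E$, uniformly among those for which the child differs from the centre.
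\item In the final step, the handle of the root receives a uniform value in $E$.
\end{itemize}
Each step assigns at most $l-1$ variables, so each of its possible outcomes has probability at least $\eta$. The possible outcomes are the points at which some nonzero multilinear polynomial does not vanish, so Lemma~2 applies to them.

{\it The probability of detection.} Let $g\ne h$, and take the window $\omega$ of Claim~3. Fix the choice of heirs, and let $U$ be the transversal formed by the handles of the ends of $\omega$. Call the nodes of $\omega$ and their ancestors {\it exposed}. A step is {\it critical} if it is final or if it assigns the handle of an exposed child of its gate. Handles of exposed nodes, including all of $U$, are assigned only in critical steps.

A noncritical step depends only on steps inside the subtrees of unexposed nodes, and those steps are noncritical too. We may therefore perform all noncritical steps first and condition on their outcomes.

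After this, $H$ depends on all variables of $U$. We show by induction that every exposed node depends on all variables of $U$ in its subtree. For the ends of $\omega$ this is the maintained property. Consider a gate with an exposed child. Each of its inputs either is a nonconstant polynomial or has been made constant by a noncritical step at this gate. If the gate is associative, these constants differ from the centre. If it is prime and its step is critical, no input is constant. If it is prime and its step is noncritical, the only exposed child is the heir, and the derivative with respect to the heir is nonzero. In each case the gate depends on all its nonconstant inputs. These have disjoint sets of variables, so the induction goes through.

Assume that $G=H$ for all possible outcomes of the critical steps. For any outcomes of the earlier steps, Lemma~2 shows that $G=H$ for all real values of the variables of the last step. Fix such real values and repeat the argument for the preceding critical step, and so on. It follows that $G$ and $H$ coincide as polynomials in the variables of the critical steps. Generic values outside $U$ now give a match on $U$, contrary to the choice of $\omega$. So some sequence of outcomes gives $G(q)\ne H(q)$.

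Let $A$ be the set of proper ancestors of the top of $\omega$, excluding the root, and let $N$ of them fail to be heirs. There are at most $K+1+N$ critical steps. Averaging over the choice of heirs, we obtain
$$
\Pr[G(q)\ne H(q)]\ge\eta^{K+1}\,\mathbb E\,\eta^N=\eta^{K+1}\prod_{w\in A}\bigl((1-\eta)p_w+\eta\bigr).
$$
By the inequality of weighted means, $(1-\eta)p_w+\eta\ge p_w^{1-\eta}$. The product of the $p_w$ telescopes and is at least $1/n$. Hence the probability is at least $\eta^{K+1}n^{\eta-1}$.\hfill$\Box$

{\bf Limits of the method.}

The theorems concern the number of queries only. The test of Lemma~1 examines all remaining candidates, so we make no claim of polynomial running time. We have not tried to optimize the constants.

For $l\ge3$ a gap remains between Theorems~1 and~3. When $l\ge5$, a better random query cannot close it through Lemma~1.

{\bf Example 2.} Consider the gate
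$$
\bigl(t\land((\overline y\land u_1)\vee(y\land u_2))\bigr)\vee\bigl(\overline t\land(y\oplus u_3)\bigr).
$$
The derivatives of its polynomial in $u_1,u_2,u_3$ are $t(1-y)$, $ty$ and $(1-t)(1-2y)$. For each $y\in E$ one of them vanishes. Build a complete ternary tree of depth $d$ from these gates, with new variables $t,y$ at every gate, so that $n=2\cdot3^d-1$. At any query, at most $2^d$ of the $3^d$ bottom variables have a nonzero derivative, and negating any other bottom variable leaves the answer unchanged. So no random query checks this function with probability above $(2/3)^d$.

The table collects the bounds on $L_\Sigma[Diag,B](n)$. The new entry for $B_0$ is a consequence of Theorem~2 and is not claimed to be tight.

\bigskip

{\centering
\begin{tabular}{|c|c|c|}
\hline
Basis & Earlier bounds & This paper\\\hline
$B_0$ & $O(n^2)$ \cite{V09}, \ $O(n\log^2n)$ \cite{CREL} & $O(n\log n)$\\\hline
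$B_2$ & $O(n^4)$ \cite{CV} & $\Theta(n\log n)$\\\hline
$B_l$, $l\ge3$ & $O(n^{l+2})$ \cite{CV,CCHK} & $\Omega(n\log n)$, \ $O(n^{2-3^{1-l}}\log n)$\\\hline
\end{tabular}\par
}

\bigskip

We leave three questions open.

\begin{enumerate}
\item Is $L_\Sigma[Diag,B_l](n)=O(n\log n)$ for every fixed $l$?
\item Can the bound of Theorem~2 be attained in polynomial time?
\item Can a randomized test in $B_2$ use $o(n\log n)$ sum queries, as it can for the hidden permutation problem \cite{AFS}?
\end{enumerate}

\end{document}
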